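# THE COMPUTATIONAL COST OF OPTIMAL BREAKDOWN FOR EQUIVARIANT LINE ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Siegel's repeated median line withstands, on every data set, as many outliers as any equivariant estimator can. We ask whether some other estimator could give the same protection in less time. We present the following results for regression and scale equivariant estimators, on data in which $x$-coordinates may repeat: (1) every line estimator that comes within $k \le n/4$ outliers of the optimum on all data sets of size $n$ requires $\Omega(n\log(n/(k+1)))$ time in the algebraic computation tree model, even with Las Vegas randomization, (2) a deterministic algorithm matches this bound for every such $k$, and (3) with a fixed number $p\ge2$ of explanatory variables, a deterministic real RAM program with rational constants that comes within a constant number of outliers of the optimum can be used to test integer points in $\mathbb R^p$ for affine degeneracy, with constant-factor overhead in time and input size.

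## 1. Introduction

A robust line estimator is judged both by the number of outliers it withstands and by the time needed to compute it. Let a *data set* $Z$ be a sequence of points $(x_i,y_i)$, $i=1,\ldots,n$, whose abscissae $x_i$ are not all equal. A line estimator assigns to each data set a line $y=\hat\theta_1x+\hat\theta_2$. For the *repeated median* (RM) of Siegel (1982),

$$\hat\theta_1=\operatorname*{med}_i\ \operatorname*{med}_{j:\,x_j\ne x_i}\frac{y_j-y_i}{x_j-x_i},\qquad \hat\theta_2=\operatorname*{med}_i\,(y_i-\hat\theta_1x_i).$$

Mount and Netanyahu (1991) and Stein and Werman (1992) gave $O(n\log^2n)$ algorithms for the RM line. Matoušek, Mount, and Netanyahu (1998) reduced this to $O(n\log n)$ expected time. Mount and Netanyahu were seeking a fast estimator with a 50% breakdown point, and they observed that greater robustness tends to cost more time. We determine this cost, allowing the estimator itself to be changed.

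We call an estimator *equivariant* if it has two properties. Adding a linear function $\ell(x_i)$ to every $y_i$ adds $\ell$ to the fitted line (regression equivariance). Multiplying every $y_i$ by $t>0$ multiplies $\hat\theta$ by $t$ (scale equivariance).

An *$m$-contamination* of $Z$ is a data set obtained by replacing at most $m$ of its points. The estimator *tolerates $m$ outliers at $Z$* if $\hat\theta$ is bounded over all $m$-contaminations of $Z$. This is the finite-sample notion of breakdown of Donoho and Huber (1983).

Let $M(Z)$ be the largest number of points of $Z$ with a common abscissa. An equivariant estimator can tolerate $m$ outliers at $Z$ only if

$$2m+M(Z)<n \tag{1}$$

(see Mili and Coakley 1996, or Davies and Gather 2005, Theorem 3.2). We say that an estimator has *deficiency at most $k$* if it tolerates $m$ outliers at $Z$ whenever

$$2(m+k)+M(Z)<n. \tag{2}$$

Siegel's estimator has deficiency 0 (see Section 2).

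The closest earlier results of which we are aware are the following:

- Slope selection requires $\Omega(n\log n)$ time (Cole, Salowe, Steiger, and Szemerédi 1989), even for the median slope (Thießen and Vahrenhold 2021). Erickson, Har-Peled, and Mount (2006) reduced affine degeneracy testing to exact and approximate least median of squares regression. These bounds concern particular estimators or objective functions.
- Hardt and Moitra (2013) gave a trade-off between breakdown and efficiency for subspace recovery. It concerns polynomial time in growing dimension, and assumes the hardness of small set expansion.
- Oldford (1983) constructed an easily computed estimator with 50% breakdown. Jun, Pinkse, and Wan (2010) reported an operation count linear in $n$ for a high-breakdown estimator defined by integration. Thus one should not expect the 50% figure alone to imply a lower bound.

Our results are as follows.

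- For $0\le k\le n/4$, *every* equivariant line estimator of deficiency at most $k$ requires $\Omega(n\log(n/(k+1)))$ time in the algebraic computation tree model (Theorem 3.3). In particular, no equivariant estimator as robust as Siegel's can be computed there in $o(n\log n)$ time.
- For each such $k$, an equivariant estimator of deficiency at most $k$ can be computed deterministically in $O(n\log(n/(k+1)))$ time (Theorem 4.3).
- With $p\ge2$ explanatory variables, a deterministic program with rational constants for an equivariant estimator of constant deficiency can decide whether more than $\mu$ of a given list of integer points in $\mathbb R^p$ lie on a hyperplane (Theorem 5.2). Conversely, $O(\log n)$ such decisions about the explanatory variables suffice to attain deficiency 0 (Theorem 5.3).

The planar bounds have three notable features:

(1) The lower bound uses no unproved hypothesis. It assumes nothing about continuity, consistency, or the size of the bias.

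(2) Giving up $n^{0.99}$ outliers saves only a constant factor. Linear time is possible exactly when $\Omega(n)$ outliers are given up.

(3) The cost is caused by repeated abscissae. Mount and Netanyahu assign the slope $+\infty$ to a pair with equal abscissae, whereas Siegel omits the pair. The breakdown guarantee of the first convention can be matched in $O(n)$ time (Corollary 4.4), while that of the second costs $\Theta(n\log n)$.

Section 2 describes the approach and reviews basic facts. Section 3 proves the lower bound, and Section 4 gives the matching algorithm. Section 5 treats higher dimensions, and Section 6 discusses the scope of the results.

## 2. General Approach and Basic Facts

We use algebraic computation trees, in which arithmetic operations and comparisons of real numbers have unit cost. Arbitrary real constants are allowed, except in Section 5. A real RAM program without the floor function unfolds into one such tree for each $n$. A Las Vegas algorithm is a probability distribution over trees, each of which computes the estimator exactly. Its cost is the largest expected path length over all inputs. We rely on the following theorem.

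**Ben-Or's theorem** [1]**:** A subset of $\mathbb R^b$ accepted by a tree of depth $T$ has at most $2^{O(T+b)}$ connected components.

The idea of the lower bound is to place a slight majority of the points on a line of slope 1, very close to where it crosses the $x$-axis. The other points lie on the axis. If the majority have distinct abscissae, the estimator must return their line. If enough of them coincide, the data can also be obtained by contaminating a set that lies almost on the axis, and the estimator must return a small slope. The estimator therefore detects repeated values.

The first half of this argument uses the standard exact fit property (see Rousseeuw and Leroy 1987).

**Lemma 2.1:** Suppose that $Z$ lies on a line $\ell$ and that an equivariant estimator tolerates $m$ outliers at $Z$. Then it returns $\ell$ on every $m$-contamination of $Z$.

**Proof:** By regression equivariance we may assume that $\ell=0$. Multiplying the $y$-coordinates of an $m$-contamination by $t>0$ gives another $m$-contamination of $Z$. Thus $t\hat\theta$ is bounded as $t\to\infty$, and $\hat\theta=0$. ■

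In an $m$-contamination we designate $m$ positions, including all the replaced ones, as *bad*. The others are *good*. The next lemma places the two versions of the RM in our framework. An infinite output counts as breakdown.

**Lemma 2.2:** Let $M=M(Z)$.

(a) Siegel's RM tolerates $m$ outliers at $Z$ whenever (1) holds.

(b) The version that assigns the slope $+\infty$ to pairs with equal abscissae tolerates $m$ outliers at $Z$ only if (1) holds and $m+M\le\lceil n/2\rceil$.

**Proof:** (a) A good point forms at least $n-m-M>m$ slopes with good points, and at most $m$ with bad ones. Its inner median therefore lies between two slopes of $Z$. Since good points are a majority, the outer median is bounded, and then so is the intercept.

(b) Suppose that (1) fails. Let $\ell\neq0$ vanish at a most frequent abscissa, and split the remaining points into two parts of size at most $m$. Adding $t\ell$ on the first part gives one contamination, and subtracting $t\ell$ on the second gives another. Their estimates, if finite, differ by $t\ell$, which is unbounded.

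Now suppose that (1) holds and $m+M>\lceil n/2\rceil$. Move $m$ further points to a most frequent abscissa. Each point there forms at most $\lfloor n/2\rfloor-1$ finite slopes, so its inner median is infinite. These points are a majority. ■

## 3. A Lower Bound

Fix an equivariant estimator of deficiency at most $k\le n/4$, with $n$ sufficiently large. Put

$$b=\lceil n/2\rceil+k+1,\qquad g=n-b,\qquad K=4k+4.$$

These values satisfy

$$2(g+k)+1<n\qquad\text{and}\qquad 2(b-K+k)+K<n. \tag{3}$$

### 3.1. Detecting Repeated Values

For a real number $c$ and $u\in(0,1)^b$, let $Z_c(u)$ be the data set whose $i$-th point is $(u_i,\,u_i-c)$ for $i\le b$, and $(i,0)$ for $i>b$.

The definition of breakdown supplies a separate bound on $\hat\theta$ for each uncontaminated data set, with no uniformity. The next lemma obtains enough uniformity by restricting the values that may be repeated.

**Lemma 3.1:** Suppose that $K\le b$. For every $r\ge1$ there exist $c$ and $0<a_0<\cdots<a_r<1$ such that the slope estimated from $Z_c(u)$ is

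(a) equal to 1, if the coordinates of $u$ are distinct;

(b) less than 1, if some $a_j$ occurs at least $K$ times in $u$.

**Proof:** For $a\in(0,1)$ and a $K$-element set $J\subseteq\{1,\ldots,b\}$, define a data set $Z(a,J)$. Its $i$-th point is $(a,1)$ for $i\in J$, is $(-i,0)$ for the other $i\le b$, and is $(i,0)$ for $i>b$. This set has $M=K$, so by (3) the estimator tolerates $b-K$ outliers there.

Let $\beta(a)$ be a positive integer bounding $|\hat\theta_1|$ over all $(b-K)$-contaminations of the finitely many sets $Z(a,J)$. Since $(0,1)$ is uncountable, $\beta(a)$ takes some value $\beta$ on an infinite set. That set has an accumulation point. Hence we can choose members $a_0<\cdots<a_r$ of it, and a number $c$, with

$$c<a_0<\cdots<a_r<c+1/\beta.$$

(a) The set $Z_c(u)$ is a $g$-contamination of the data set with the same abscissae that lies entirely on $y=x-c$. The latter has $M=1$. By (3) and Lemma 2.1, the estimated slope is 1.

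(b) Let $u_i=a_j$ for all $i\in J$, where $|J|=K$. Dividing the $y$-coordinates of $Z_c(u)$ by $a_j-c$ gives a $(b-K)$-contamination of $Z(a_j,J)$. By scale equivariance, the slope estimated from $Z_c(u)$ is at most $\beta(a_j-c)<1$. ■

### 3.2. Counting Components

Björner, Lovász, and Yao (1992) and Yao (1997) proved lower bounds for deciding whether $K$ input values are equal. We cannot apply them directly, because Lemma 3.1 leaves the answer unspecified on many inputs. The following argument applies however those inputs are answered.

The numbers $a_0,\ldots,a_r$ divide the box $[a_0,a_r]^b$ into $r^b$ closed *cells*. Call a coordinate of a point *pinned* if it equals some $a_j$.

**Lemma 3.2:** Let $W$ be a subset of the box that meets every cell, and suppose that every point of $W$ has fewer than $b/2$ pinned coordinates. Then a Las Vegas algorithm deciding membership in $W$ has cost $\Omega(b\log r)-O(b)$.

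**Proof:** In each cell $C$, choose a point $w_C\in W\cap C$ with as many pinned coordinates as possible. Let $F_C$ be the flat obtained by fixing those coordinates at their values. Let $\sigma_C$ be the relatively open face of $C$ containing $w_C$. It is an open subset of $F_C$.

Every point on the relative boundary of $\sigma_C$ lies in $C$ and has more pinned coordinates than $w_C$. Thus $W$ misses this boundary. It follows that the component of $W\cap F_C$ containing $w_C$ is contained in $\sigma_C$.

Let the algorithm have cost $T$. One of its trees has average cost at most $T$ over the inputs $w_C$, and so takes at most $2T$ steps for at least half of the cells. Truncate this tree at depth $2T$, rejecting unfinished computations and points outside the box. It accepts a set $W'\subseteq W$ which contains $w_C$ for at least $r^b/2$ cells.

Assign to each of these cells the flat $F_C$, together with the component of $W'\cap F_C$ containing $w_C$. This pair determines the face $\sigma_C$, so it is assigned to at most $2^b$ cells. There are at most $2^b(r+1)^{b/2}$ possible flats. For each flat $F$, substituting the fixed coordinates into the tree and applying Ben-Or's theorem shows that $W'\cap F$ has at most $2^{O(T+b)}$ components. Therefore

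$$r^b/2\ \le\ 2^b\cdot2^b(r+1)^{b/2}\cdot2^{O(T+b)}.$$

Since $r+1\le2r$, this gives $r^{b/2}\le2^{O(T+b)}$. ■

Combining the two lemmas gives our main result.

**Theorem 3.3:** Let $0\le k\le n/4$. In the algebraic computation tree model, every deterministic or Las Vegas algorithm for an equivariant line estimator of deficiency at most $k$ has cost $\Omega(n\log(n/(k+1)))$.

**Proof:** First suppose that $n/(k+1)$ exceeds a sufficiently large absolute constant. Apply Lemma 3.1 with $r=\lfloor b/(2K)\rfloor-1$, which is $\Theta(n/(k+1))$. Let $W$ be the set of points $u$ of the box for which the slope estimated from $Z_c(u)$ equals 1.

Every cell contains a point with distinct coordinates, so $W$ meets every cell. A point with at least $b/2\ge(r+1)K$ pinned coordinates contains some $a_j$ at least $K$ times, so it is not in $W$. Membership in $W$ can be decided by one evaluation of the estimator and $O(n)$ other operations. Lemma 3.2 gives the bound.

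For the remaining values of $k$ we need only a bound of $\Omega(n)$. On the data set $(i,0)$, $i=1,\ldots,n$, the output is $y=0$. If a computation inspected at most $g$ points, we could move all the others to $y=1$ without changing its output. This contradicts Lemma 2.1. Hence every computation on this input inspects more than $g\ge n/4-2$ points. ■

For $k=0$, the proof uses the breakdown guarantee only at data sets with distinct abscissae and at data sets whose sole repetition is one point occurring four times.

## 4. A Matching Algorithm

The algorithm has two stages. The first constructs a constant number of candidate lines, at least one of which is bounded. The second chooses among them. Only the second stage depends on $k$.

### 4.1. Constructing Candidates

In a list of $s$ numbers, call the ranks $\lceil js/16\rceil$ and $s+1-\lceil js/16\rceil$ *marked*, for $j=1,\ldots,16$. Every run of at least $s/16$ consecutive ranks contains a marked rank. The ranks $1$, $\lceil s/2\rceil$, and $s$ are marked.

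Let $q_1<q_2<\cdots$ be the distinct abscissae occurring at marked ranks among $x_1,\ldots,x_n$. They define $O(1)$ *groups* of data points:

- the *columns* $\{x=q_j\}$;
- the *gaps* $\{q_j<x<q_{j+1}\}$;
- the *flanks* $\{x<q_j\}$ and $\{x>q_j\}$.

The columns and gaps partition the data, and each gap has fewer than $n/16$ points.

For a nonempty group $A$, let $f_{A,\alpha}(t)$ be the $\alpha$-th smallest of the values $y_i-tx_i$ in $A$. If $A$ lies strictly to the left of a group $B$, then $f_{A,\alpha}-f_{B,\beta}$ is continuous and piecewise linear with positive slopes. It therefore has a unique zero $t$. We take the line with slope $t$ and intercept $f_{A,\alpha}(t)$ as a *candidate*. We do this for all such pairs $A,B$ and all marked ranks $\alpha$ of $A$ and $\beta$ of $B$.

Megiddo (1985) showed that a line bisecting two linearly separated sets can be found in linear time. Our problem reduces to this one. The desired line joins a point of $A$ to a point of $B$, so we can bound its height over the range of the data in linear time. We then pad each group, at one of its own abscissae, with points above or below this bound until the desired rank is the median of an odd number of points. Thus all candidates are found in $O(n)$ time.

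**Lemma 4.1:** If $2m+M(Z)<n$, there is a bound, depending only on $Z$, such that every $m$-contamination of $Z$ has a candidate whose coefficients lie within this bound.

**Proof:** Otherwise there is a sequence of contaminations along which the smallest norm of a candidate tends to infinity. Pass to a subsequence in which the good positions and the groups are fixed as index sets, and every $y$-coordinate converges in $[-\infty,+\infty]$.

Say that a group $A$ is *anchored* in a compact interval $X$ if there are a marked rank $\alpha$ and a constant $Y$ with the following property. For each $t_0$, all sufficiently late members of the sequence satisfy

$$f_{A,\alpha}(t)\in\{y-tx:\ |y|\le Y,\ x\in X\}\qquad\text{for all }|t|\le t_0.$$

Call a nonempty group *rich* if at least $1/16$ of its points are good. Each of the following conditions implies that $A$ is anchored in $X$.

(i) *$A$ is rich, and all its abscissae stay in $X$.* For $|t|\le t_0$, the points whose $y$-coordinates diverge eventually occupy the lowest and highest ranks. The others, which include all good points, occupy a fixed run of at least $|A|/16$ ranks. This run contains a marked rank.

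(ii) *More than half of $A$ is good, and its good abscissae lie in $X$.* The value of rank $\lceil|A|/2\rceil$ then lies between the values of two good points.

We next find two groups, one strictly to the left of the other, that are anchored in disjoint intervals in the same order.

Suppose that some column is rich. Its abscissa $q$ is that of a good point, so it is anchored in $\{q\}$ by (i). At least $n-m-M(Z)>m$ good points lie outside this column. Hence one of its two flanks has a strict good majority. By (ii), that flank is anchored in the interval spanned by its good abscissae, which excludes $q$.

Suppose instead that no column is rich. There are more than $n/2$ good points, and at most $n/16$ of them lie in columns or gaps that are not rich. So the rich gaps contain more than $7n/16$ points, and there are at least six of them. Choose good abscissae $\xi_1<\cdots<\xi_6$ from six different rich gaps. By (i), the second of these gaps is anchored in $[\xi_1,\xi_3]$, and the fifth in $[\xi_4,\xi_6]$.

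In either case, let $A$ be the left group and $B$ the right one. Let $\gamma>0$ be the distance between their intervals, and let $Y$ serve for both. Put $t_0=2Y/\gamma+1$. Eventually $f_{A,\alpha}-f_{B,\beta}$ is negative at $-t_0$ and positive at $t_0$. The corresponding candidate has bounded slope, and by anchoring it has bounded intercept. This is a contradiction. ■

### 4.2. Choosing a Candidate

Call an abscissa *heavy* if it occurs more than $2k+2$ times in the input. The heavy abscissae can be found, and their points labeled, in $O(n\log(n/(k+1)))$ time (compare Misra and Gries 1982). To do this, split the abscissae into those below, equal to, and above their median. Recurse on the two outer parts until they have size at most $2k+2$. Every heavy value is used as a splitter.

For a set $S$ of input points, let $\tilde M(S)$ be the largest number of points of $S$ at one heavy abscissa, or 1 if there are none. Call $S$ *sufficient* if

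$$2|S|-\tilde M(S)>n.$$

Supersets of sufficient sets are sufficient, and so is the whole input. The *width* of a line is the least $w$ for which the points with absolute residual at most $w$ form a sufficient set. The idea of raising a quantile according to the largest multiplicity that it covers appears in the modified median absolute deviation of Davies and Gather (2005, Section 5.2).

Our estimator is the average of the distinct candidates of minimum width.

**Lemma 4.2:** This estimator tolerates $m$ outliers at $Z$ if (2) holds. It also does so if (1) holds and $m+M(Z)\le\lceil n/2\rceil$.

**Proof:** Write $M=M(Z)$. In both cases the good points form a sufficient set, since $2(n-m)-M>n$. The candidate of Lemma 4.1 therefore has bounded width. So every candidate of minimum width has bounded residuals on some sufficient set $S$.

It suffices to show that $S$ contains two good points with different abscissae. Bounded residuals at such a pair bound the line, and $Z$ has only finitely many pairs. Let $h\ge|S|-m$ be the number of good points in $S$.

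If (2) holds, then

$$2h\ \ge\ n+\tilde M(S)+1-2m\ \ge\ M+\tilde M(S)+2k+2.$$

Suppose that these $h$ points shared an abscissa. Then $h\le M$. Also $h\le\tilde M(S)$ if the abscissa is heavy, and $h\le2k+2$ if it is not. Either possibility contradicts the displayed inequality.

In the second case, sufficiency gives $|S|\ge\lceil n/2\rceil+1$. Hence $h\ge M+1$, and again the $h$ points cannot share an abscissa. ■

**Theorem 4.3:** For $0\le k\le n/4$, an equivariant line estimator of deficiency at most $k$ can be computed deterministically in $O(n\log(n/(k+1)))$ time and $O(n)$ space. It is also independent of the order of the points, and equivariant under invertible affine changes of $x$.

**Proof:** The set of candidates transforms with the data under all the stated changes, and their widths are multiplied by a common positive factor. This gives the invariance properties. Lemma 4.2 gives the deficiency.

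It remains to compute the width of one candidate in $O(n)$ time. We seek the shortest sufficient prefix in the order of absolute residuals, and find it by binary search without sorting. Maintain a count for each heavy abscissa, and the maximum of these counts, over the prefix known to be insufficient. Use linear-time selection to find the first half of the undecided points, and add them to the counts. If the enlarged prefix is sufficient, undo the additions and continue in that half. Otherwise continue in the other half. Each step is linear in the number of undecided points, so the total is $O(n)$. ■

Taking $k=\lfloor n/4\rfloor$ and comparing Lemmas 2.2(b) and 4.2, we obtain the following.

**Corollary 4.4:** There is an equivariant line estimator, computable deterministically in $O(n)$ time, that tolerates at every data set at least as many outliers as the RM with the $+\infty$ convention. At data sets with distinct abscissae it attains the optimum (1).

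## 5. Higher Dimensions

Now let $x_i\in\mathbb R^p$, for fixed $p\ge2$. The points $x_i$ form the *design*, which is required to span $\mathbb R^p$ affinely. For a list $U$ of points of $\mathbb R^p$, let $M(U)$ be the largest number of them, counted with multiplicity, on one hyperplane. For a data set, $M$ refers to its design. The bound (1), the definition of deficiency, and Lemma 2.1 carry over unchanged. Affine degeneracy testing is the problem of deciding whether $M(U)\le p$.

A spanning design can be *padded* without changing $M$, by adding a point that lies on none of the hyperplanes it spans. Indeed, a hyperplane through the new point meets the old design in a set of dimension at most $p-2$. That set, together with one more old point, still lies on a hyperplane.

### 5.1. Detecting Degeneracies

Fix an equivariant estimator of deficiency at most $k$, computed by a deterministic real RAM program with rational constants. Let $U=(u_1,\ldots,u_b)$ be a spanning list of integer points, and let $\mu\ge0$ be an integer with $b\ge\mu+4k+2$. Put

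$$g=b-\mu-2k-1,\qquad n=b+g.$$

We flatten $U$ toward a hyperplane. Let $A:\mathbb R^p\to\mathbb R^{p-1}$ and $\alpha:\mathbb R^{p-1}\to\mathbb R$ be affine maps, and let $z=(z_1,\ldots,z_q)$ list their $q=O(1)$ coefficients. Write $\lambda(u)$ for the last coordinate of $u$, and define

$$\phi_s(u)=\bigl(Au,\ \alpha(Au)+\lambda(u)/s\bigr),\qquad \phi_\infty(u)=\bigl(Au,\ \alpha(Au)\bigr).$$

The data set $Z(z,s)$ consists of the $b$ points $(\phi_s(u_i),\lambda(u_i))$, followed by the list $G$ of the $g$ points $((j,j^2,\ldots,j^p),0)$, $j=1,\ldots,g$. Let $\hat\theta_p$ denote the estimated coefficient of the last explanatory variable.

**Lemma 5.1:** Let $z_1,\ldots,z_q$ be algebraically independent over $\mathbb Q$. For all sufficiently large $s$, the estimate at $Z(z,s)$ satisfies

(a) $\hat\theta_p=s$, if $M(U)\le\mu$;

(b) $\hat\theta_p<s$, if $M(U)\ge\mu+4k+2$.

**Proof:** By algebraic independence, $\phi_s$ is an invertible affine map for finite $s>0$.

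(a) The first $b$ data points lie on the hyperplane $y=s(\lambda(x)-\alpha(x'))$, where $x'$ consists of the first $p-1$ coordinates of $x$. Pad them with $g$ further points on this hyperplane, keeping $M\le\mu$. The set $Z(z,s)$ is a $g$-contamination of the result. Since $2(g+k)+\mu=n-1$, Lemma 2.1 applies.

(b) Put $K=M(U)$, and let $J$ index $K$ points of $U$ on a hyperplane $H$. By maximality they span $H$. Choose an affine basis $v_1,\ldots,v_p$ of $H$ among them.

For any such basis, the coordinates of $w^0=(\phi_\infty(v_1),\ldots,\phi_\infty(v_p))$ are algebraically independent. To see this, note that $w^0$ is the value at $z$ of a polynomial map with rational coefficients. The image of this map is dense, since it includes every $p$-tuple whose projections to $\mathbb R^{p-1}$ are affinely independent.

We claim that the design formed by $\phi_\infty(u_i)$, $i\in J$, together with that of $G$, has $M=K$. Suppose that a hyperplane contains $j$ design points of $G$, and that the points $\phi_\infty(u_i)$, $i \in J$, on it span a flat of dimension $e\ge-1$. The design of $G$ is rational and in general position, so algebraic independence gives $(e+1)+j\le p$. At least $p-1-e$ of the $K$ points lie outside the flat. The hyperplane thus contains at most $K-(p-1-e)+j\le K$ points, proving the claim. Since $g\ge1$, this design also spans $\mathbb R^p$.

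Place the points $(\phi_\infty(u_i),\lambda(u_i))$ in the positions $i\in J$, and place $G$ in the last $g$ positions. Fill the other $b-K$ positions by padding. Since

$$2(b-K+k)+K\le n-1,$$

the estimator tolerates arbitrary replacement of the padding. Let the integer $\beta$ bound $|\hat\theta_p|$ under all such replacements.

For $w\in(\mathbb R^p)^p$, let $\psi_w:H\to\mathbb R^p$ be the affine map sending each $v_j$ to $w_j$. Let $D$ be the set of $w$ such that $|\hat\theta_p|\le\beta$ on every data set that has $(\psi_w(u_i),\lambda(u_i))$ in the positions $i\in J$ and $G$ in the last positions. We have shown that $w^0\in D$.

By the Tarski–Seidenberg theorem, membership in $D$ is determined by the signs of finitely many nonzero polynomials with rational coefficients. None of them vanishes at $w^0$, so $D$ contains a neighborhood of $w^0$. For large $s$, this neighborhood contains $(\phi_s(v_1),\ldots,\phi_s(v_p))$. The estimate at $Z(z,s)$ then satisfies $\hat\theta_p\le\beta<s$. ■

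To obtain an algorithm, we replace the algebraically independent numbers by rapidly growing integers. This is a standard device in real complexity theory (see Koiran 1997).

**Theorem 5.2:** Fix $p\ge2$ and $k\ge0$. Suppose that a deterministic real RAM program with rational constants computes an equivariant estimator of deficiency at most $k$ in time $T(n)$, where $T(n)\ge n$ is nondecreasing and computable in $O(T(n))$ time. Then, given $\mu$ and a list $U$ of $b$ points of $\mathbb Z^p$ with at most $2^b$ bits per coordinate, one can decide whether $M(U)\le\mu$ in $O(T((8k+4)b))$ time on the real RAM.

**Proof:** Repeat every point $4k+2$ times, and multiply $\mu$ by $4k+2$. We must now distinguish the two cases of Lemma 5.1. If the list does not span $\mathbb R^p$, or has fewer than $\mu+4k+2$ points, the answer is found in linear time. Otherwise the construction applies, and $n$ is at most twice the length of the new list.

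Regard $z_1,\ldots,z_q$ and $z_{q+1}=s$ as variables. Consider running the program on $Z(z,s)$ and then testing whether $\hat\theta_p=s$. On any computation path, each value is a quotient of integer polynomials in these variables.

An arithmetic operation at most doubles the largest degree. It raises the largest sum of absolute values of coefficients from $L$ to at most $2L^2$. Hence, for some $\tau=O(T(n))$, all these polynomials have degree at most $E=2^\tau$ and coefficient sum at most $N=2^{2^\tau}$.

Put $z_0=1$, and call a sequence *rapid* if $z_j>Nz_{j-1}^E$ for $j=1,\ldots,q+1$. Order monomials lexicographically, with later variables more significant. At a rapid sequence, the leading monomial of one of our polynomials exceeds each of its other monomials by a factor greater than $N$. The sign of the polynomial is therefore that of its leading coefficient. By induction on the steps, all rapid sequences follow the same path and give the same answer.

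There are rapid sequences with $z_1,\ldots,z_q$ fixed and algebraically independent, and with $s$ arbitrarily large. By Lemma 5.1, the common answer is correct. It therefore suffices to use the rapid sequence $z_j=(Nz_{j-1})^{2E}$, which can be computed with $O(\tau)$ multiplications. ■

### 5.2. A Converse

We use the following result (see Chazelle and Matoušek 1996). Consider ranges that are intersections of a fixed number of closed halfspaces in fixed dimension. Given a list of points, one can find deterministically, in linear time, a constant-size sublist meeting every range that contains more than $1/6$ of the list. We call this sublist a *net*. The algorithm accesses the points only by asking which subsets the ranges cut out. The indices it chooses are therefore invariant under invertible affine maps.

**Theorem 5.3:** For fixed $p$, an equivariant estimator of deficiency 0 can be computed with $O(n\log n)$ operations and $O(\log n)$ queries of the form "is $M(U)\le\mu$?", where $U$ is a sublist of the design.

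**Proof:** We use nets for intersections of at most $2p+3$ halfspaces in $\mathbb R^{p+1}$. Generate tuples of data points, starting from the empty tuple. For each tuple of length at most $p$, take a net of the data points whose design points lie outside the affine hull of the tuple's design points. Extend the tuple by each member of this net.

Let $P$ be the set of the $O(1)$ points that appear. The candidates are the hyperplanes through $p+1$ points of $P$ with affinely independent design points.

Call a set $S$ of input points sufficient if $2|S|-M(S)>n$, and define width as in Section 4.2. Return the average of the candidates of minimum width. This estimator is equivariant. Sufficiency is preserved under taking supersets, so sorting and binary search give the stated cost.

Now fix $Z$, and consider an $m$-contamination with $2m+M(Z)<n$. Let $Q$ be a box containing $Z$. Choose $\gamma>0$ so that any design points of $Z$ lying at distance less than $\gamma$ from one hyperplane lie on a common hyperplane. This is possible because $Z$ is finite.

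We claim that, for every hyperplane $H'\subset\mathbb R^p$, some point of $P\cap Q$ has its design point at distance at least $\gamma$ from $H'$. Let $H$ be a hyperplane containing the design points of $Z$ at distance less than $\gamma$ from $H'$. Take a maximal generated tuple, possibly empty, whose design points lie on $H$. Its length is at most $p$.

More than $m$ good design points lie outside $H$. Thus good points are a strict majority of the list whose net extends this tuple. They are covered by three ranges: $H\times\mathbb R$, and the two parts of $Q$ at distance at least $\gamma$ from $H'\times\mathbb R$. The net meets one of these ranges. By maximality it does not meet the first, which proves the claim.

Apply the claim $p+1$ times, each time to a hyperplane containing the design points already chosen. We obtain $p+1$ points of $P\cap Q$ whose design simplex has volume at least $\gamma^p/p!$. By Cramer's rule, their candidate is bounded in terms of $Z$.

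The set $S_0$ of good points is sufficient, so the minimum width is bounded. Each candidate of minimum width thus has bounded residuals on a sufficient set $S$, and

$$|S\cap S_0|\ \ge\ |S|+|S_0|-n\ >\ \frac{M(S)+M(S_0)}2\ \ge\ M(S\cap S_0).$$

Hence $S$ contains $p+1$ good points with affinely independent design points. Bounded residuals at these points bound the candidate. ■

## 6. Discussion

We have shown that, in the algebraic computation tree model, coming within $k\le n/4$ outliers of optimal breakdown on all planar data sets costs $\Theta(n\log(n/(k+1)))$ time for equivariant estimators. The $O(n\log^2n)$ bound of Mount and Netanyahu can thus be lowered to $O(n)$ if only the breakdown guarantee of their version of the RM must be kept. For Siegel's guarantee it can be lowered to $O(n\log n)$ and no further, whichever equivariant estimator is used.

The scope of the results is as follows:

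- The lower bound concerns exact computation on real inputs. It does not cover word RAM algorithms or algorithms that may err.
- It depends on protecting data sets with repeated abscissae, as occur in replicated experiments. Corollary 4.4 shows that this dependence cannot be removed.
- The estimators of Sections 4 and 5 serve to establish tightness. Their constants are large, and we make no claim about their statistical efficiency.
- Theorem 5.2 is a reduction rather than an unconditional bound, and it uses unit-cost arithmetic on very large numbers.

For $d=p+1$ dimensions, Mount and Netanyahu report an expected time of $O(n^{d-1}\log^2n)$ for the RM. By Theorem 5.2, a deterministic program with rational constants that attains constant deficiency with a smaller exponent would give the same exponent for affine degeneracy of integer points in $\mathbb R^{d-1}$. For $d=3$ this would mean detecting three collinear points in $O(n^{2-\varepsilon})$ time. To our knowledge, this has been achieved only for restricted inputs, such as those with small integer coordinates (Dutta, Polak, and Schmidt 2026).

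## References

[1] M. Ben-Or (1983), Lower Bounds for Algebraic Computation Trees, in *Proceedings of the 15th ACM Symposium on Theory of Computing*, pp. 80–86.

[2] A. Björner, L. Lovász, and A.C. Yao (1992), Linear Decision Trees: Volume Estimates and Topological Bounds, in *Proceedings of the 24th ACM Symposium on Theory of Computing*, pp. 170–177.

[3] B. Chazelle and J. Matoušek (1996), On Linear-Time Deterministic Algorithms for Optimization Problems in Fixed Dimension, *Journal of Algorithms*, **21**, pp. 579–597.

[4] R. Cole, J.S. Salowe, W.L. Steiger, and E. Szemerédi (1989), An Optimal-Time Algorithm for Slope Selection, *SIAM Journal on Computing*, **18**, pp. 792–810.

[5] P.L. Davies and U. Gather (2005), Breakdown and Groups, *Annals of Statistics*, **33**, pp. 977–1035.

[6] D.L. Donoho and P.J. Huber (1983), The Notion of Breakdown Point, in *A Festschrift for Erich L. Lehmann*, Wadsworth, pp. 157–184.

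[7] S. Dutta, A. Polak, and J. Schmidt (2026), Fine-Grained Complexity of Finding Collinear Points and Arithmetic Progressions, arXiv:2612.35694.

[8] J. Erickson, S. Har-Peled, and D.M. Mount (2006), On the Least Median Square Problem, *Discrete & Computational Geometry*, **36**, pp. 593–607.

[9] M. Hardt and A. Moitra (2013), Algorithms and Hardness for Robust Subspace Recovery, in *Proceedings of the 26th Conference on Learning Theory*; arXiv:1211.1041.

[10] S.J. Jun, J. Pinkse, and Y. Wan (2010), $\sqrt n$-Consistent Robust Integration-Based Estimation, Working Paper, Pennsylvania State University.

[11] P. Koiran (1997), Elimination of Constants from Machines over Algebraically Closed Fields, *Journal of Complexity*, **13**, pp. 65–82.

[12] J. Matoušek, D.M. Mount, and N.S. Netanyahu (1998), Efficient Randomized Algorithms for the Repeated Median Line Estimator, *Algorithmica*, **20**, pp. 136–150.

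[13] N. Megiddo (1985), Partitioning with Two Lines in the Plane, *Journal of Algorithms*, **6**, pp. 430–433.

[14] L. Mili and C.W. Coakley (1996), Robust Estimation in Structured Linear Regression, *Annals of Statistics*, **24**, pp. 2593–2607.

[15] J. Misra and D. Gries (1982), Finding Repeated Elements, *Science of Computer Programming*, **2**, pp. 143–152.

[16] D.M. Mount and N.S. Netanyahu (1991), Computationally Efficient Algorithms for a Highly Robust Line Estimator, CS-TR-2816, University of Maryland.

[17] R.W. Oldford (1983), A Note on High Breakdown Regression Estimators, Technical Report 39, Center for Computational Research in Economics and Management Science, MIT.

[18] P.J. Rousseeuw and A.M. Leroy (1987), *Robust Regression and Outlier Detection*, Wiley, New York.

[19] A.F. Siegel (1982), Robust Regression Using Repeated Medians, *Biometrika*, **69**, pp. 242–244.

[20] A. Stein and M. Werman (1992), Finding the Repeated Median Regression Line, in *Proceedings of the Third ACM-SIAM Symposium on Discrete Algorithms*, pp. 409–413.

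[21] T. Thießen and J. Vahrenhold (2021), Oblivious Median Slope Selection, arXiv:2107.03193.

[22] A.C. Yao (1997), Decision Tree Complexity and Betti Numbers, *Journal of Computer and System Sciences*, **55**, pp. 36–43.
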